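# What Does Fast Fairness Approximation Measure? A Limit Law and Sharp Window Sizes for ApproxDist

Claude

*Autonomous unpublished manuscript*

**Abstract**—The fairness measure HFM compares two Hausdorff distances between demographic groups, one computed from true labels and one from predictions. Bian and Luo estimate both with *ApproxDist*, which sorts $n$ instances along a random direction and compares each with $m$ neighbours on either side. Their default is $m=\lceil2\log_{10}n\rceil$. We ask what this algorithm measures on large samples. We prove that it replaces the distance to the nearest member of the other group by a quantile of the distances within a hyperplane slice. For the default window, the quantile level is $1-10^{-1/4}\approx0.44$. The estimated HFM can therefore have the wrong sign with probability above $0.999$ for all large $n$. For groups with a common support and $d\ge2$ continuous features, a window of order $n^{1-1/d}(\ln n)^{1/d}$ is necessary and sufficient for a constant-factor approximation, even if every direction is tried. On arbitrary data, the worst approximation ratio has order $n^2/m$.

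**Index Terms**—Fairness measure, Hausdorff distance, random projection, Erdős–Rényi law, approximation.

## I. Introduction

Classifiers used in lending, hiring and medicine are increasingly audited for discrimination. When a fairness measure is expensive to evaluate, the auditor reports the output of an approximation algorithm. The verdict then depends on the algorithm as much as on the measure.

Bian and Luo [1] introduced *harmonic fairness via manifolds* (HFM) to isolate the bias that a model adds to its data. A positive value is read as added bias, and a negative value as reduced bias. They estimate the underlying distances with *ApproxDist*, which runs in $O(n\log n)$ time. Their analysis suggests that the required window shrinks as the number of features grows. They also caution that the algorithm may fail to converge.

This leaves open what its output represents. Instances that are adjacent in the sorted order lie almost on a common hyperplane, but their positions within that hyperplane are independent. The algorithm reports the worst result over $n$ searches, so a single unlucky run of neighbours determines its output. Such runs have logarithmic length, which is exactly the scale of the default window.

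We use this observation to analyse the algorithm. There are four contributions.

- We identify the output for logarithmic windows as a *slice quantile distance* (Theorem 3).
- We bound the error for every window size, uniformly over all directions, and match the bound when each label occupies a convex region (Theorem 4). The required window has exponent $1-1/d$, whereas the rule in [1] gives the reciprocal of the dimension.
- We determine the worst-case approximation ratio up to an absolute constant (Theorem 5).
- We show that the default estimate can credit a discriminatory classifier with reducing bias, and can charge a constant classifier with adding it (Proposition 7).

## II. Related Work

We review guarantees for ApproxDist, then other projection searches, and finally the probabilistic ideas that we use.

*a) Approximating distances between sets:* The closest result is [1, Proposition 2]. For evenly distributed data of dimension $k+1$, it is summarised there as a failure probability of order $(n^{1/(k+1)}/m)^{m_1}$ after $m_1$ repetitions. A sequel [2] draws directions in orthogonal pairs and adapts that proposition. Our bounds over all directions apply to both sampling schemes. ProHD [3] uses projections differently, to select extreme points. In fixed dimension, other methods approximate the Hausdorff distance within $1+\varepsilon$ in linear expected time [4], so our lower bounds concern this algorithm and not the computational problem.

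*b) Searching along a projection:* This method goes back at least to Friedman, Baskett and Shustek [5]. Bartling and Hinrichs [6] showed that an exact sweep along a coordinate axis finds all nearest neighbours of a uniform sample from the cube in expected time $\Theta(n^{2-1/d})$. The exponent in Theorem 4 is thus classical for exact search along a fixed axis. We prove that it remains necessary when only the largest distance is wanted, any constant factor is tolerated, and the direction is chosen after seeing the data. Kleinberg [7] and Dasgupta and Sinha [8] bound the chance that a projection misorders the neighbours of one query. The upper bound in Theorem 5 is a direct application of [8].

*c) Extremes of random samples:* Higgs, Penrose and Yang [9] obtain limit laws for the exact directed Hausdorff distance between uniform samples. Our limit law uses the mechanism of the Erdős–Rényi law for long runs [10], together with the conditional independence of induced order statistics [11]. The radius of a ball with prescribed mass also underlies the distance to a measure [12]. Here that radius arises from the algorithm, for conditional measures on hyperplanes.

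## III. Methodology

An instance is a point $z=(y,x)$. Its label $y$, true or predicted, belongs to a finite set of integers. Its non-sensitive features $x$ belong to $[0,1]^d$, where $d\ge2$ is fixed. The points with a given label form a *layer*. The two groups are multisets $S_0,S_1$ of total size $n$, and $b=1-a$ always denotes the group other than $a$. Distances are Euclidean, and $B(z,r)$ is a closed ball.

Let $\mathbf D$ be the Hausdorff distance between $S_0$ and $S_1$. The HFM of a classifier $f$ is $\mathbf D_f/\mathbf D-1$, where the numerator uses predictions and the denominator uses true labels.

We write *whp* for "with probability tending to one". Positive constants $c,C$ may change between lines and may depend on the sampling model, but not on $n$ or $m$.

### A. The algorithm and the slice quantile distance

A *direction* is a vector $w=(w_0,u)$ with $u\ne0$, rescaled so that $|u|=1$. Its projection is
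$$T(z)=T_w(z)=w_0y+\langle u,x\rangle .$$
Each $z\in S_a$ serves as an *anchor*. Its *candidates* are the $m$ members of $S_b$ nearest to it in projection on the left, and the $m$ nearest on the right. A side with fewer members contributes all of them, and ties are broken arbitrarily. The *value* of the anchor is its distance to its closest candidate.

Let $A_m(w)$ be the largest value of any anchor. ApproxDist draws $m_1$ directions and returns
$$\widehat{\mathbf D}=\min_{j\le m_1}A_m(w^{(j)})\ \ge\ \inf_wA_m(w)\ \ge\ \mathbf D .$$
The window $m$ is called $m_2$ in [1], where the default number of directions is $m_1=25$.

Call $w$ *separating* if $|w_0|>\|u\|_1$. Different layers then have disjoint projections, and increasing $|w_0|$ does not change the order. Every order is therefore produced by a member of the compact set
$$W=[-\sqrt d-1,\sqrt d+1]\times\mathbb S^{d-1}.$$

**Sampling model.** A *cell* is a set $\{y\}\times G$, where $G\subset[0,1]^d$ is a convex body or a closed spherical shell with non-empty interior. The law $\mu_a$ of group $a$ is a finite sum of measures, each with a continuous, strictly positive density on a cell. Its support is $K_a$. The groups are independent i.i.d. samples, each of size at least $\gamma n$ for a fixed $\gamma>0$. For features with a positive continuous density on the cube, this covers the predictions of linear classifiers, tree ensembles and ReLU networks. We assume this model everywhere except in Section III-E.

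Fix $w$ and put $P_a=T(K_a)$, a finite union of compact intervals. Let $\sigma_{a,t}$ be the measure on the slice $\{T=t\}$ obtained by integrating the density of $\mu_a$ against $(d-1)$-dimensional volume in each layer. Its mass $g_a(t)$ is the projected density. When $g_a(t)>0$, put $\nu_{a,t}=\sigma_{a,t}/g_a(t)$. Given their projections, the members of $S_a$ are independent, and one with projection $t$ has law $\nu_{a,t}$.

Call $t$ *critical* if it is an endpoint of the projection of a cell of either group. We use three elementary facts.

**(F1)** Uniformly in $w,t,z,r$, we have $g_a(t)\le C$ and $\sigma_{a,t}(B(z,r))\le Cr^{d-1}$. This holds because the densities and supports are bounded.

**(F2)** The map $(w,t)\mapsto\sigma_{a,t}$ is weakly continuous wherever $t$ is not critical for $w$. Indeed, the slice then meets each cell boundary in a null set, so dominated convergence applies. At such $t$, every non-empty slice of a cell is the closure of its $(d-1)$-dimensional interior. In particular, $g_a(t)>0$ for non-critical $t\in P_a$.

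**(F3)** For a cell $Q$, the slices $Q_t=Q\cap\{T=t\}$ are uniformly continuous in the Hausdorff metric for $t\in T(Q)$. For a convex body, compactness gives upper semicontinuity, and moving along segments towards the extremes of $T$ gives lower semicontinuity. For a shell, the inner and outer radii of the slice are continuous.

For $0<q<1$ and $z\in K_a$ with non-critical projection $t$, define $\rho_q(z)$ as follows.

- If $t\in P_b$, we call $z$ a *slice point* and put
$$\rho_q(z)=\min\{r\ge0:\nu_{b,t}(B(z,r))\ge q\}.$$
- If $t\notin P_b$, we call $z$ a *gap point*. Let $t^-,t^+$ be the nearest points of $P_b$ below and above $t$, omitting either if it does not exist. Then $\rho_q(z)$ is the distance from $z$ to $K_b\cap T^{-1}\{t^-,t^+\}$.

The *slice quantile distance* and its best value over directions are
$$R_q(w)=\max_{a\in\{0,1\}}\ \operatorname*{ess\,sup}_{z\sim\mu_a}\rho_q(z),\qquad R_q^*=\inf_{w\in W}R_q(w).$$
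Both are non-decreasing in $q$. The subscript $q+$ denotes a right limit.

Call $w$ *regular* if $P_0=P_1$, or if for both groups every endpoint of a component of $P_a$ has exactly one preimage in $K_a$. Almost every direction is regular. To see this, note that the support functions of the cells are Lipschitz. At almost every $w\in\mathbb R^{1+d}$ they are all differentiable, and any two with equal values have equal gradients. Each gradient is the unique maximiser of $T$ on the corresponding cell. This treats right endpoints, and replacing $w$ by $-w$ treats left endpoints.

### B. Unlucky windows in every direction

Two lemmas precede the main results. The first finds an anchor whose candidates are all far away.

**Lemma 1.** *Fix $\kappa>0$ and put $M=m+\ln^2n$. Let $w$ be a direction, and let $E\subset K_a$ satisfy $\mu_a(E)\ge\kappa$. Suppose that*
$$g_b(s)\ge\kappa\quad\text{and}\quad\nu_{b,s}(B(z,r))\le p$$
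*whenever $z\in E$ and $|s-T(z)|\le\kappa$. Then, for large $n$ and $M\le cn$,*
$$\mathbb P\big(A_m(w)\le r\big)\le e^{-c\ln^2n}+\exp\Big(-c\,\frac nM(1-p)^{2m}\Big).\tag{1}$$
*The constant $c$ and the threshold on $n$ depend only on $\kappa$ and the sampling model.*

*Proof.* Partition the line into intervals of length $\ell=2M/(\kappa\gamma n)$. We may assume $2\ell\le\kappa$. Consider the intervals that meet $T(E)$, together with their immediate neighbours. Each receives at least $2M$ members of $S_b$ in expectation, so there are at most $n$ of them. By (F1), each receives at most $CM$ members of $S_a$ in expectation.

By Chernoff's bound, the following statements hold outside an event of probability $e^{-c\ln^2n}$:

- each of these intervals receives at least $m$ members of $S_b$ and at most $2CM$ members of $S_a$;
- the set $E$ contains at least $\kappa\gamma n/2$ members of $S_a$.

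These statements depend only on $S_a$ and the projections of $S_b$. Condition on that information.

At least $cn/M$ intervals receive an anchor from $E$. Keep every third such interval and choose one such anchor in each. The candidates of a chosen anchor project into its own interval or the adjacent ones, so the candidate sets are disjoint. The chosen anchors therefore have values above $r$ independently, each with probability at least $(1-p)^{2m}$. This proves (1). ∎

The second lemma reduces all directions, including those that depend on the data, to polynomially many fixed ones.

**Lemma 2.** *Let $\eta=n^{-d-3}$. There is a deterministic set $\mathcal N\subset W$ of size $O(\eta^{-d})$ such that every $w\in W$ has some $w'\in\mathcal N$ with $|T_w-T_{w'}|\le\eta$ on $K_0\cup K_1$. Moreover, whp, for all $m$,*
$$\inf_wA_m(w)\ge\min_{w'\in\mathcal N}A_{m+2d+1}(w').$$

*Proof.* A net of mesh $c\eta$ in the $d$-dimensional set $W$ gives the first assertion.

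For each $w'\in\mathcal N$, consider the $O(1/\eta)$ intervals $[2k\eta,(2k+4)\eta]$, $k\in\mathbb Z$, that meet the projected supports. By (F1), the probability that any of these intervals, for any $w'$, receives $d+2$ instances is at most
$$O(\eta^{-d-1})(Cn\eta)^{d+2}=O(1/n).$$
Outside this event, every interval of length $2\eta$ receives at most $d+1$ instances under every $w'\in\mathcal N$.

Let $v\in S_b$ be a candidate of $z$ for direction $w\in W$ and window $m$, and let $w'$ approximate $w$. Consider the members of $S_b$ that project under $w'$ into the closed interval between $z$ and $v$. Those more than $2\eta$ from both ends lie strictly between $z$ and $v$ under $w$, so there are at most $m-1$ of them. The others, including $v$, number at most $2d+2$.

Thus $v$ is a candidate for $w'$ and window $m+2d+1$. Adding candidates cannot increase a value, and the inequality follows. ∎

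### C. The limit for logarithmic windows

**Theorem 3.** *Suppose that $m/\ln n\to\tau\in(0,\infty)$, and put*
$$q=1-e^{-1/(2\tau)}.$$
*Let $\varepsilon>0$.*

*(a) For every fixed regular direction $w$, whp*
$$R_q(w)-\varepsilon\le A_m(w)\le R_{q+}(w)+\varepsilon .$$

*(b) If $K_0=K_1$, then whp*
$$R^*_q-\varepsilon\le\inf_wA_m(w)\le R^*_{q+}+\varepsilon .$$

*In each case this gives convergence in probability for all but countably many $\tau$.*

*Proof.* For fixed $p\in(0,1)$,
$$n(1-p)^{2m}=n^{1+2\tau\ln(1-p)+o(1)}.\tag{2}$$
The limiting exponent is positive if $p<q$ and negative if $p>q$. Almost surely, no anchor has a critical projection under a fixed $w$.

*Step 1: gap points.* There are none if $P_0=P_1$. Otherwise, each endpoint of a component of $P_b$ has a unique preimage. By compactness, there is $\delta>0$ such that all points of $K_b$ projecting within $\delta$ of an endpoint lie within $\varepsilon$ of its preimage. Each such set has positive mass, so whp it contains at least $m$ members of $S_b$.

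On each available side, the candidates of a gap anchor then lie within $\varepsilon$ of the corresponding preimage. Hence, whp, every gap anchor $z$ has value within $\varepsilon$ of $\rho_q(z)$.

*Step 2: the upper bound for slice points.* Fix $p\in(q,1)$ and put $r=R_p(w)$. It suffices to treat the anchors in $Q\cap T^{-1}(J)$, where $Q$ is a cell of $\mu_a$ and $J$ is a non-degenerate intersection of $T(Q)$ with a component of $P_b$. There are finitely many such sets.

By Fubini's theorem, for almost every $s\in J$ we have
$$\nu_{b,s}(B(z,r))\ge p\tag{3}$$
for almost every $z\in Q_s$. These points are dense in $Q_s$ by (F2), and the left side of (3) is upper semicontinuous in $z$. So, for almost every $s\in J$, (3) holds for all $z\in Q_s$.

By (F3), choose $\delta>0$ such that $Q_s$ and $Q_t$ have Hausdorff distance at most $\varepsilon$ when $|s-t|\le\delta$. Choose finitely many $z_i\in Q\cap T^{-1}(J)$ such that every $z$ in this set satisfies
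$$|z-z_i|\le\varepsilon,\qquad T(z)\in J_i:=J\cap[T(z_i)-\delta,T(z_i)+\delta]\tag{4}$$
for some $i$. By (3), $\nu_{b,s}(B(z_i,r+\varepsilon))\ge p$ for almost every $s\in J_i$.

For each $i$, list in sorted order the members of $S_b$ that project into $J_i$. Whp the list has at least $2m$ entries. Call an entry *good* if it lies in $B(z_i,r+\varepsilon)$. Given the projections, entries are good independently, each with probability at least $p$. Consequently there is a good entry among the first $m$, among the last $m$, and among every $2m$ consecutive entries, except with probability at most
$$2(1-p)^m+n(1-p)^{2m}.$$
This tends to zero by (2).

The candidates of an anchor satisfying (4) include the first $m$ entries, the last $m$ entries, or $2m$ consecutive entries. Its value is therefore at most $r+2\varepsilon$. Together with Step 1, this gives
$$A_m(w)\le R_p(w)+2\varepsilon\quad\text{whp}.\tag{5}$$
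Since $p>q$ and $\varepsilon$ are arbitrary, the upper bound in (a) follows.

*Step 3: a locally uniform lower bound.* Suppose that, for a direction $w^*$, some slice point $z^*\in K_a$ has $\rho_q(z^*)>r>\varepsilon$. Put $t^*=T_{w^*}(z^*)$ and choose $p$ with
$$\nu_{b,t^*}(B(z^*,r))<p<q.$$
By (F2) and the portmanteau theorem, there are $\theta>0$ and a neighbourhood $U$ of $w^*$ such that
$$g_b(s)\ge\theta,\qquad\nu_{b,s}(B(z^*,r))\le p$$
for all $w\in U$ and $|s-t^*|\le2\theta$.

Take $E=K_a\cap B(z^*,\varepsilon')$ with $0<\varepsilon'\le\varepsilon$. After shrinking $\varepsilon'$ and $U$, we have $|T_w(z)-t^*|\le\theta$ for $z\in E$ and $w\in U$. Also $B(z,r-\varepsilon)\subset B(z^*,r)$ for $z\in E$. Apply Lemma 1 with $\kappa=\min\{\theta,\mu_a(E)\}>0$. By (2),
$$\sup_{w\in U}\mathbb P\big(A_m(w)\le r-\varepsilon\big)=O(n^{-k})\quad\text{for every }k.\tag{6}$$

Now let $\varepsilon<r<R_q(w)$. For one of the groups, $\rho_q>r$ on a set of positive measure. If that set contains a slice point, use (6). Otherwise, whp it contains a gap anchor, and Step 1 applies. In both cases $A_m(w)>r-\varepsilon$ whp. This proves (a).

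*Step 4: all directions.* If $K_0=K_1$, every direction is regular and has no gap points. Applying (5) to a direction that nearly attains $R_p^*$ gives the upper bound in (b).

For the lower bound, let $\varepsilon<r<R_q^*$. Every $w^*\in W$ has a neighbourhood satisfying (6), and finitely many of these cover $W$. The bound (6) also holds for the window $m+2d+1$, which has the same $\tau$. A union bound over $\mathcal N$ and Lemma 2 give $\inf_wA_m(w)>r-\varepsilon$ whp. ∎

The default window has $\tau=2/\ln10$, so its quantile level is
$$q_0=1-10^{-1/4}=0.4376\ldots$$
The exact distance matches each person with the closest member of the other group. On large samples, the default algorithm instead measures nearly the median distance to those members who share that person's projection. Its limit depends on the densities, whereas the limit of $\mathbf D$ depends only on the supports.

### D. The window needed for an approximation

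Define
$$r_n=\Big(\frac{\ln n}{n}\Big)^{1/d},\qquad m_*=nr_n=n^{1-1/d}(\ln n)^{1/d},$$
$$\varphi=\max\Big\{r_n,\ \min\Big\{1,\Big(\frac{\ln n}{m}\Big)^{1/(d-1)}\Big\}\Big\}.$$

**Theorem 4.** *Suppose that $K_0=K_1=K$. For every sequence of windows $m\ge1$, each of the following holds whp.*

*(a) We have $cr_n\le\mathbf D\le Cr_n$. If $m\ge Cm_*$, then $A_m(w)=\mathbf D$ simultaneously for all directions.*

*(b) We have $\inf_wA_m(w)\ge c\varphi$.*

*(c) If every layer of $K$ is convex and $w$ is a fixed separating direction, then $A_m(w)\le C\varphi$.*

*Proof.* *Exactness.* The shapes of the cells give $\mu_b(B(z,r))\ge cr^d$ for $z\in K$ and $r\le1$. Hence $\mathbb P(\mathbf D>r)\le ne^{-cnr^d}$, which tends to zero for $r=Cr_n$ with $C$ large.

For large $n$, this $r$ is less than one. Whp, each anchor therefore has the same label as its nearest neighbour in the other group, and their projections differ by at most $r$ in every direction.

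The instances that project between such a pair under $w\in W$ project under the associated $w'\in\mathcal N$ into an interval of length $r+2\eta\le2r$. That interval lies in some $[kr,(k+3)r]$ with $k\in\mathbb Z$. By (F1), Chernoff's bound and a union bound over polynomially many pairs $(w',k)$, whp all these intervals receive at most $C_0m_*$ instances. For $m\ge C_0m_*$, every nearest neighbour is thus a candidate.

*Lower bounds.* Some layer of $K$ contains a $d$-dimensional ball of radius $h>0$. Let $E$ be the concentric ball of radius $h/4$. For every direction, if $z\in E$ and $|s-T(z)|\le h/4$, the slice at $s$ passes within $h/2$ of the centre. Together with (F1), this gives
$$g_1(s)\ge c,\qquad\nu_{1,s}(B(z,r))\le C_1r^{d-1}\quad\text{for all }r>0.\tag{7}$$

Suppose that $m\le\lceil C_0m_*\rceil$. Put
$$m'=m+2d+1,\qquad p=\min\Big\{\frac12,\frac{\ln n}{8dm'}\Big\},\qquad r=(p/C_1)^{1/(d-1)}.$$
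Then
$$(1-p)^{2m'}\ge e^{-4pm'}\ge n^{-1/(2d)},\qquad\frac n{m'+\ln^2n}\ge n^{1/d-o(1)}.$$
By Lemma 1, $\mathbb P(A_{m'}(w)\le r)$ decays faster than every power of $n$, uniformly in $w$. Lemma 2 now gives
$$\inf_wA_m(w)\ge c\min\{1,(\ln n/m)^{1/(d-1)}\}\quad\text{whp}.\tag{8}$$

At $m=\lceil C_0m_*\rceil$, the left side of (8) equals $\mathbf D$ whp and the right side has order $r_n$. This completes (a). Part (b) follows from (8) and $A_m(w)\ge\mathbf D$, since $\varphi=r_n$ for $m\ge m_*$.

*The upper bound in (c).* Fix $r\le1$ and condition on an anchor $z\in S_a$ in a layer $Q$ of $K$. Since $w$ is separating, slices that meet $Q$ meet no other layer. For $s$ interior to $T(Q)$, the law $\nu_{b,s}$ is therefore within constant factors of the uniform law on the convex set $Q_s$. Contracting $Q_s$ towards any $v\in Q_s$ by the factor $r/\sqrt d$ shows that
$$\nu_{b,s}(B(v,r))\ge cr^{d-1}.\tag{9}$$

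The layer contains a $d$-dimensional ball $B'$ of fixed radius lying on one side of the slice through $z$, say the right. Put
$$B''=z+r(B'-z)\subset Q\cap B(z,r\sqrt d),\qquad I=[T(z),\max_{B''}T].$$
By convexity, every $Q_s$ with $s\in I$ has a point within $r\sqrt d$ of $z$.

Suppose that the value of $z$ exceeds $(1+\sqrt d)r$. If at most $m$ members of $S_b$ project into $I$, they are all candidates, so $B''$ contains no member of $S_b$. This has probability at most $e^{-cnr^d}$. Otherwise, all $m$ right candidates project into $I$. By (9), the conditional probability that they all miss $B(z,(1+\sqrt d)r)$ is at most $e^{-cmr^{d-1}}$. Summing over anchors gives
$$\mathbb P\big(A_m(w)>(1+\sqrt d)r\big)\le n\big(e^{-cnr^d}+e^{-cmr^{d-1}}\big).$$

Take $r=C\varphi$ with $C>1$ large. If $r\le1$, the right side is $O(1/n)$. If $r>1$, the claim follows because $K$ is bounded. ∎

For convex layers and $\ln n\le m\le m_*$, the best direction therefore has approximation ratio
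$$\inf_w\frac{A_m(w)}{\mathbf D}\asymp\Big(\frac{m_*}{m}\Big)^{1/(d-1)}.$$
ApproxDist attains this order once it draws a separating direction. Up to a constant factor, the window needed for a bounded ratio already gives the exact answer.

The evenness hypothesis in [1, Proposition 2] is informal, but the parameter rule derived from it fails for uniform samples. Take a cube of dimension $d\ge3$, a constant label and $m=\lceil\sqrt n\rceil$. The rule predicts a bounded ratio whp. Theorem 4 gives a ratio of at least $cn^{(d-2)/(2d(d-1))}$ for every $m_1$.

*Remark (pooling the windows).* A natural modification lets each anchor keep its best candidate across all $m_1$ directions. For directions independent of the data, this still has a diverging ratio when $m_1m=o((n/\ln n)^{1-1/d})$. Consider the first member of $S_0$ in the set $E$ of (7). Except with probability $O(m_1e^{-cn})$, it exists and all its candidates project within $h/4$ of it. For fixed $\alpha$, (7) bounds the probability of a candidate within $\alpha r_n$ by $2C_1m_1m(\alpha r_n)^{d-1}+o(1)$, which tends to zero.

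### E. The worst case

We now drop the sampling model.

**Theorem 5.** *(a) For any dataset, any $m\le n$ and $m_1$ independent directions drawn uniformly from the Euclidean sphere, $\widehat{\mathbf D}\le(n^2/m)\mathbf D$ with probability at least $1-4^{-m_1}$.*

*(b) For $n\ge72m$, there is a dataset of size $n$, with two features and a constant label, such that $\mathbf D>0$ and*
$$A_m(w)\ge\frac{n^2}{8000m}\,\mathbf D\quad\text{for every direction }w.$$

*Proof.* (a) We use [8, Corollary 2]: if $|z-z'|\le|z-v|$, a uniformly random direction places $v$ strictly between $z$ and $z'$ with probability at most $|z-z'|/(2|z-v|)$.

Put $\alpha=n^2/m$, and let $z'\in S_b$ be a nearest neighbour of the anchor $z\in S_a$. If the value of $z$ exceeds $\alpha\mathbf D$, then almost surely at least $m$ members of $S_b$ farther than $\alpha\mathbf D$ from $z$ project strictly between $z$ and $z'$. By Markov's inequality, this has probability at most $|S_b|/(2\alpha m)$. The sum over all anchors is $|S_0||S_1|/(\alpha m)\le1/4$. Independence of the directions proves (a).

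(b) Put $k=\lfloor n/72\rfloor$, $l=\lfloor n/(60m)\rfloor$, $N=7k$ and $H=lN$. Form the following planar configuration, with integer indices $i,j$.

- The group $S_0$ contains $(i,0)$ for $0\le i\le2N$, and $(jN+3,H)$ for $|j|\le l$.
- The group $S_1$ contains the *partners* $(7i,0)$ for $0\le i\le2k$. It also contains $m$ copies of $(jN+e,H)$ for every $|j|\le l$ and $e\in\{0,2,4,6\}$.

Add a second copy with the two coordinates exchanged, translated to distance at least $H$ from the first. The total size is at most $36k+30lm\le n$. Duplicate a member of $S_0$ to reach size $n$. By construction, $0<\mathbf D\le3$.

Up to scaling and exchanging the copies, every projection has the form $T(x)=x_1-\lambda x_2$ with $|\lambda|\le1$. Take $j=\lceil\lambda l\rceil$ and $t=jN-\lambda H\in[0,N)$. At least one of the intervals $[t,t+2]$ and $[t+4,t+6]$ contains no multiple of $7$. Its interior contains an integer $i\in[0,2N]$.

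Each endpoint of this interval receives at least $m$ members of $S_1$. All candidates of the anchor $(i,0)$ therefore project into the interval. None is a partner from the same copy, so all are at distance at least $H$. Finally,
$$\frac H3\ge\frac73\cdot\frac n{144}\cdot\frac n{120m}\ge\frac{n^2}{8000m}.$$
Rescaling into the unit square preserves this ratio. ∎

## IV. Analytical Examples

We apply Theorem 3 to two questions about audits. The answers are proved, and no simulations are used. **RQ1.** What does the default algorithm report for identically distributed groups? **RQ2.** Can its error reverse the verdict of HFM?

### A. Setup

We take $m=\lceil2\log_{10}n\rceil$. Directions are drawn from the $\ell_1$ unit sphere, as in [1], and we take their law to be uniform. Before rescaling, a direction is separating exactly when $|w_0|>1/2$. This has probability $2^{-d}$.

Let $X\subset[0,1]^2$ be the disc of diameter one, with centre $o$. A labelling is *neutral* if it is independent of the features and the group. Constant labels are neutral.

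### B. Identically distributed groups

**Proposition 6.** *In both settings below, $\mathbf D\to0$ in probability.*

*(a) Let both groups have uniform features on $X$ and neutral labels. Then $\inf_wA_m(w)\ge q_0-\varepsilon$ whp for every $\varepsilon>0$. If the label is constant, then $\widehat{\mathbf D}\to q_0$ in probability for every sequence $m_1\ge1$.*

*(b) Let both groups have uniform features on $[0,1]^d$, with labels in $\{0,1\}$ given by a fair coin. For fixed $m_1$ and $\varepsilon>0$, we have $\widehat{\mathbf D}\ge1-\varepsilon$ with probability at least $(1-2^{-d})^{m_1}-o(1)$.*

*Proof.* The first assertion follows from Theorem 4(a).

(a) Fix $w$ and $r<q_0$. A ball of radius $r$ about an instance meets only that instance's layer. As its centre approaches an end of the diameter perpendicular to $u$, the fraction of its chord that it covers tends to $r$. Hence $\rho_{q_0}>r$ on a set of positive measure, and $R^*_{q_0}\ge q_0$. Apply Theorem 3(b).

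With a constant label, each slice law is uniform on a chord of length at most one. Thus $R_p(w)\le p$ for all $p$. Theorem 3(a), applied to the first direction, gives the matching upper bound.

(b) Almost every non-separating direction has all coordinates non-zero and, after a change of sign, satisfies $0<w_0<\|u\|_1$. The lowest vertex of layer $1$ then projects into the interior of the projection of layer $0$. Near that vertex, the conditional mass of layer $1$ tends to zero. So $\rho_{q_0}\ge1$ on a set of positive measure. Apply Theorem 3(a) to each direction. ∎

### C. Reversal of the verdict

Let both groups have uniform features on $X$, and consider the rule
$$V(x,a)=\mathbb 1\{|x-o|\le s_a\},\qquad s_0=0.3,\quad s_1=0.4 .$$
It accepts 36% of group $0$ and 64% of group $1$. The estimated HFM is $\widehat{\mathbf D}_f/\widehat{\mathbf D}-1$. Its two distances may use shared or independent directions.

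**Proposition 7.** *(a) If the true labels are neutral and the classifier is $V$, the exact HFM tends to $+\infty$ in probability, while the estimated HFM is less than $-0.08$.*

*(b) If the true labels are given by $V$ and the classifier is constant, the exact HFM tends to $-1$ in probability, while the estimated HFM exceeds $0.09$.*

*Each bound on the estimate holds with probability at least $1-(3/4)^{m_1}-o(1)$.*

*Proof.* Each sample converges to its support in the Hausdorff metric. The exact distance therefore tends to $0.1$ under $V$ and to zero under a neutral labelling. This gives both exact limits.

We claim that $R_{1/2}(w)\le0.4$ under $V$ for every separating $w$. Such a direction is regular, since the endpoints of the projected supports come from single tangent points. Use coordinates $t=\langle u,x-o\rangle$ and $v$, the perpendicular component of $x-o$. Put
$$\alpha_a=\sqrt{(s_a^2-t^2)_+},\qquad\beta=\sqrt{1/4-t^2}.$$
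By symmetry, it suffices to consider a point of group $a$ with $v\ge0$. There are three cases.

- *Label $0$.* The other group's slice law gives mass $1/2$ to $[\alpha_b,\beta]$. This segment and the point both lie in $[\alpha_0,\beta]$. Its length is at most $\sqrt{\beta^2-\alpha_0^2}\le\sqrt{1/4-s_0^2}=0.4$.
- *Label $1$, slice point.* The segment $[0,\alpha_b]$ has mass $1/2$. It and the point both lie in $[0,0.4]$.
- *Label $1$, gap point.* Here $a=1$, $|t|>0.3$ and $t^2+v^2\le0.16$. The squared distance to the nearer tangent point of the smaller disc is $t^2+v^2-0.6|t|+0.09\le0.07$.

This proves the claim.

With probability $1-(3/4)^{m_1}$, at least one separating direction is drawn. Apply Theorem 3(a) to the first one. Since $q_0<1/2$, the estimate under $V$ is at most $0.4+\varepsilon$ whp. By Proposition 6(a), the estimate under a neutral labelling is at least $q_0-\varepsilon$ whp. The result follows from $0.4/q_0<0.915$ and $q_0/0.4>1.094$. ∎

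For $m_1=25$, the probability of each wrong verdict exceeds $0.999$ once $n$ is large. Drawing more directions moves this bound closer to one.

## V. Conclusion

With a logarithmic window, ApproxDist measures a slice quantile distance. This can differ from the Hausdorff distance enough to reverse a fairness verdict in either direction. For groups with a common support, no choice or number of directions removes the error. A bounded approximation ratio requires a window of order $n^{1-1/d}(\ln n)^{1/d}$, and a window of that order also suffices for the exact answer.

Our sampling results are asymptotic and assume a fixed number of continuous features. They do not describe the accuracy reported in [1] on benchmarks with many binary features. Extending the limit law to mixed discrete and continuous data, and finding the leading constants in Theorem 4, remain open.
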